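# Forward Additive Regression with Tapered Blocks and the Exact k-Step Boundary of Iterative Screening

Claude

*Autonomous unpublished manuscript*

*Abstract:* Forward additive regression (FAR) screens an ultrahigh-dimensional additive model by sweeping repeatedly over the predictors. We determine what $k$ sweeps can achieve when the design satisfies a sparse Riesz condition with fixed constants $\lambda<\Lambda$. Let $\kappa=\Lambda/\lambda$, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\tau_k=(1+\kappa^{-1/2})^2q^{2k}$. Let FAR add blocks that are larger than the true model and that shrink geometrically at a sufficiently large fixed ratio. Under regularity and sample size conditions, the components missed after $k$ steps then have total variance at most $\tau_k/\lambda$ times that of the regression function, up to a factor arbitrarily close to one. This constant is optimal for every $\kappa>1$ and $k\ge1$. In a Gaussian linear model, a component of exactly this size escapes every $k$-step procedure that selects $o(p)$ of the $p$ predictors by scoring each one against the response and the earlier selections. Under a minimum signal condition, these results give the least number of steps for screening consistency, up to an additive constant depending only on $\kappa$. For large $\kappa$, FAR with equal blocks of any fixed size $b\ge4$ can need almost twice as many steps.

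*Key words and phrases:* Additive models, Chebyshev polynomials, forward regression, iterative screening, lower bound, screening consistency.

## 1. Introduction

When a regression has far more predictors than observations, it is common to discard most of them before fitting a model. Fan and Lv (2008) did so by ranking marginal correlations. Fan, Feng, and Song (2011) ranked marginal spline fits in additive models, and Li, Zhong, and Zhu (2012) ranked distance correlations. No marginal utility can detect a relevant predictor that is independent of the response. Such methods are therefore iterated, with each step scoring the remaining predictors in the light of those already chosen. Every step is a sweep over all the predictors, and the sweeps must be run in sequence. This raises the question of how many are needed.

Wang (2009) proved screening consistency for forward regression in linear models. Zhong, Duan, and Zhu (2020) introduced forward additive regression (FAR). Their main theorem takes a fixed number $p_0$ of components, each with norm at least a constant $c_f$. It states that FAR finds all of them in $p_0K_0$ steps, where $K_0$ is a multiple of $\mathrm{var}(Y)/c_f^2$.

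More is known for linear models. When one predictor enters per step, $O(p_0)$ steps suffice under sparse eigenvalue conditions (Zhang, 2011; Kozbur, 2017). Cheng et al. (2015) let several predictors enter at once, with step bounds that are at least $p_0$. Related block algorithms were analyzed under incoherence or restricted isometry by Liu and Temlyakov (2012) and Wang, Kwon, and Shim (2012). Zhang, Jiang, and Lan (2018) bounded the number of rounds of iterative sure independence screening by a multiple of $\mathrm{var}(Y)/c_f^2$. The regularized hard thresholding method of Axiotis and Sviridenko (2022) needs a number of iterations that is logarithmic in the accuracy and linear in the restricted condition number $\kappa$. To our knowledge, the best guarantee available from a given number of screening steps has not been identified, even for linear models.

In this study, we identify it for additive models under a sparse Riesz condition with fixed constants. Write $D$ for the variance of the regression function divided by $\lambda c_f^2$, where $\lambda$ is the lower Riesz constant. There are three results.

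First, we run FAR with blocks of rapidly decreasing size, and bound the signal missed after $k$ steps. For a fixed model, this replaces the $p_0K_0$ steps by at most $1+(\sqrt\kappa/4)\log(4D)$ steps. A periodic version allows $p_0$ to diverge and $c_f$ to vanish.

Second, for every $\kappa$ and $k$, the constant in this bound cannot be improved by any iterative screening procedure that selects $o(p)$ predictors. The procedure may use any utility computed from one candidate, the response, and the predictors already selected.

Third, the choice of block sizes matters. For large $\kappa$ and $D$, large equal blocks lose a factor of two in the worst case.

Several ideas in the proofs come from earlier work. The upper bounds use orthogonality relations like those of the conjugate gradient method (Hestenes and Stiefel, 1952). That such relations alone yield accelerated rates was exploited by Nemirovsky and Yudin (1983) and Drori and Taylor (2020). Our extremal polynomial is of the classical Bernstein–Szegő type (Szegő, 1975). Building hard problems on the alternation points of such a polynomial follows Nemirovsky (1992). The resulting model extends the hidden predictor example of Fan and Lv (2008) to $k$ layers.

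Section 2 describes the algorithm, and Section 3 states the theorems. Section 4 presents the least favorable designs, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Block FAR

### 2.1 Model Setup

We observe independent copies $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}\in[0,1]^p$ and

$$Y=f_0+f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\sum_{j=1}^pf_j(X_j).\tag{2.1}$$

Here $f_0$ is a constant, and each $f_j(X_j)$ has mean zero and finite variance. Write $\|g\|^2=\mathrm{var}\{g(\mathbf x)\}$. The true model is $\mathcal T=\{j:\|f_j\|>0\}$. Let $p_0=|\mathcal T|\ge1$ and $c_f=\min_{j\in\mathcal T}\|f_j\|$. The model may change with $n$.

We use the $m$-dimensional space of splines on $[0,1]$ with a fixed degree and equally spaced knots. Let $V_j\subset\mathbb R^n$ consist of the vectors obtained by evaluating a spline at $X_{1j},\dots,X_{nj}$ and subtracting the sample mean. For an index set $\mathcal S$, let $P_{\mathcal S}$ be the orthogonal projection onto $V_{\mathcal S}=\sum_{j\in\mathcal S}V_j$, and write $P_j=P_{\{j\}}$. Let $\mathbf Y$ be the response vector and $\langle u,v\rangle_n=u^{\mathrm T}v/n$, with norm $\|\cdot\|_n$. The FAR utility of $j\notin\mathcal S$ is

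$$u_j(\mathcal S)=\|P_{\mathcal S\cup\{j\}}\mathbf Y-P_{\mathcal S}\mathbf Y\|_n^2 .$$

This is the fall in the mean squared residual when $j$ joins $\mathcal S$.

### 2.2 Block FAR Algorithm

**Algorithm 1.** Block FAR with block sizes $b_1,b_2,\dots$

*Step 1 (Initialization).* Start from $\mathcal S^{(0)}=\emptyset$.

*Step 2 (Updating).* Obtain $\mathcal S^{(\ell)}$ by adding to $\mathcal S^{(\ell-1)}$ the $b_\ell$ unselected predictors with the largest values of $u_j(\mathcal S^{(\ell-1)})$. Break ties at random. If fewer than $b_\ell$ predictors remain, add all of them.

*Step 3 (Solution Path).* Repeat Step 2 a prescribed number of times.

The original FAR has $b_\ell\equiv1$. Equal blocks give the additive version of the method of Cheng et al. (2015). Our proposal is the *tapered schedule*

$$b_\ell=sM^{k+1-\ell},\qquad \ell=1,\dots,k,\tag{2.2}$$

where $s\ge p_0$ and $M\ge2$ are integers. We call these $k$ steps a cycle. If more than $k$ steps are run, the cycle is repeated.

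Remark: a cycle selects at most $2sM^k$ predictors. For fixed $k$ and $M$ this is proportional to $s$, but the constant can be very large. The schedule is designed to minimize the number of steps rather than the model size.

## 3. Theoretical Properties

Let $N$ be $p_0$ plus the sum of the block sizes over the steps that are run. We use the following assumptions.

(A1) The marginal densities of the $X_j$ are bounded below on $[0,1]$ by a positive constant.

(A2) There are constants $0<\lambda<\Lambda$ such that, for all $|\mathcal U|\le N$ and all square-integrable $g_j(X_j)$,
$$\lambda\sum_{j\in\mathcal U}\|g_j\|^2\le\Big\|\sum_{j\in\mathcal U}g_j\Big\|^2\le\Lambda\sum_{j\in\mathcal U}\|g_j\|^2 .$$

(A3) $E(\varepsilon\mid\mathbf x)=0$, and $E\{\exp(|\varepsilon|/C_0)\mid\mathbf x\}\le2$ for a constant $C_0$.

(A4) $N^2m(m+\log p)=o(n)$.

Assumption (A2) is the sparse Riesz condition, and it forces $\lambda\le1\le\Lambda$. Zhong, Duan, and Zhu (2020) do not list it, but some condition on the joint distribution is indispensable. If $X_1=X_2$, for instance, $\mathcal T$ is not identifiable. The other assumptions follow from theirs when $N$ is bounded and $m\asymp n^{1/(2d+1)}$, where $d>1$ is their smoothness index.

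Smoothness enters only through the error level $\delta_n$, defined by

$$\delta_n^2=\frac{N(m+\log p)}n+\sum_{j\in\mathcal T}\ \min_{g\text{ a spline}}\|f_j-g(X_j)\|^2 .$$

The sum is $O(p_0m^{-2d})$ for components in a Hölder ball of order $d$, if the spline degree is high enough. For a fixed finite set of square-integrable components, it tends to zero as $m\to\infty$.

Define

$$\kappa=\frac\Lambda\lambda,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau_k=\Big(1+\frac1{\sqrt\kappa}\Big)^2q^{2k},\qquad D=\frac{\|f\|^2}{\lambda c_f^2}.$$

By (A2), $D\ge p_0$.

**Theorem 1. ($k$-Step Screening Property)** *Fix $k\ge1$ and $\gamma>0$. There is an $M_0$, depending only on $\kappa$, $k$ and $\gamma$, with the following property. Run $k$ steps with schedule (2.2) and a fixed $M\ge M_0$. If (A1)–(A4) hold and $\delta_n=o(\|f\|)$, then*

$$P\Big\{\lambda\sum_{j\notin\mathcal S^{(k)}}\|f_j\|^2\le(1+\gamma)\,\tau_k\,\|f\|^2\Big\}\to1 .$$

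*In particular, $P(\mathcal T\subset\mathcal S^{(k)})\to1$ if $(1+\gamma)\tau_kD<1$.*

The first conclusion needs no minimum signal condition. For fixed $D$, the second gives screening consistency after

$$K^*=\min\{k\ge1:\tau_kD<1\}=1+\Big\lfloor\frac{\log\{(1+\kappa^{-1/2})^2D\}}{2\log(1/q)}\Big\rfloor\le1+\frac{\sqrt\kappa}4\log(4D)\tag{3.1}$$

steps. For example, $\kappa=9$ and $D=1000$ give $K^*=6$. In comparison, $p_0K_0$ is at least of order $p_0D$.

When $p_0$ diverges, so does $D$. Repeating a cycle of fixed length retains the leading term of (3.1) while keeping the selected model small.

**Theorem 2. (Screening Consistency Property)** *For each $\gamma>0$, there are $k$ and $M$, depending only on $\kappa$ and $\gamma$, with the following property. Run schedule (2.2) periodically for*

$$K=\Big\lceil\frac{(1+\gamma)\log D}{2\log(1/q)}\Big\rceil+2k$$

*steps. If (A1)–(A4) hold and $\delta_n=o(c_f)$, then $P(\mathcal T\subset\mathcal S^{(K)})\to1$. Moreover, $|\mathcal S^{(K)}|=O\{s\log(eD)\}$.*

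We next show that no other utility does better. An *iterative screening procedure* is Algorithm 1 with nonrandom block sizes and with the FAR utility replaced by an arbitrary measurable function of

- the data column $(X_{1j},\dots,X_{nj})$ of the candidate;
- the response vector, and the columns selected at earlier steps in their order of selection;
- external randomization that is independent of the data.

The function may change with the step and with $n$, and it may be tailored to the model. It must be the same for all candidates. The definition covers residual correlations, conditional likelihoods and model-free dependence measures. It also covers penalized refitting and deletion between steps, because a utility may ignore any selected column. In that case, $\mathcal S^{(k)}$ lists every predictor ever admitted.

**Theorem 3. (Lower Bound)** *Let $\kappa>1$, $k\ge1$ and $p\ge p_0=1+k(\lceil\sqrt\kappa\rceil+1)$. The Gaussian linear model of Example 1 has $p_0$ relevant predictors, and satisfies (A1)–(A3) for every $N$, with $\lambda=\kappa^{-1/2}$ and $\Lambda=\kappa^{1/2}$. It has $D\le3\kappa^{3/2}/\tau_k$, and it has a component $j^*$ with*

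$$\lambda\|f_{j^*}\|^2=\tau_k\|f\|^2 .$$

*For every $n$ and every iterative screening procedure,*

$$P(j^*\in\mathcal S^{(k)})\le\frac{p_0(b_1+\dots+b_k)}{p-p_0+1}.$$

Thus, over designs with condition number $\kappa$, the exact $k$-step boundary for the ratio $\lambda\|f_j\|^2/\|f\|^2$ is $\tau_k$. Tapered FAR finds every component that exceeds the boundary by a fixed factor. A component on the boundary can escape all procedures that select $o(p)$ predictors.

For the recovery of all of $\mathcal T$, the conclusion is slightly less precise. Consider the fixed models with a given $\kappa$ and a given upper bound $D$. No such procedure is screening consistent on this class in $k$ steps if $\tau_kD\ge3\kappa^{3/2}$. Hence $K^*$ is optimal up to an additive constant depending only on $\kappa$, and the coefficient $1/\{2\log(1/q)\}$ in Theorem 2 cannot be lowered.

Lastly, we consider equal blocks.

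**Theorem 4. (Equal Blocks)** *Let $b_\ell\equiv b$, and fix $\gamma>0$.*

*(a) Put $W=p_0\min(1,\kappa/b)/\lambda$ and $\sigma=(1+\gamma)(\kappa^{1/4}+\sqrt{8W})^2$. Run*

$$K=\Big\lceil\frac{\log(\sigma D)}{\log\{(\sigma+1)/(\sigma-1)\}}\Big\rceil$$

*steps. If (A1)–(A4) hold and $\delta_n=o(c_f)$, then $P(\mathcal T\subset\mathcal S^{(K)})\to1$.*

*(b) There is a $\kappa_\gamma$ such that the following holds for all fixed $\kappa\ge\kappa_\gamma$, $b\ge4$ and $R\ge1$, and for $p\ge bR+2$. The Gaussian linear model of Example 2 satisfies (A1)–(A3) with $\Lambda/\lambda=\kappa$. It has $p_0=2R+2$ and*

$$D\le4\sqrt\kappa\,\exp\{(2+\gamma)R/\sqrt\kappa\}.$$

*If $m\to\infty$ and (A4) holds, then $P(\mathcal T\subset\mathcal S^{(R)})\to0$.*

With $b=1$, part (a) gives $O\{p_0\log(eD)\}$ steps for the original FAR. When $b/p_0$ is large and $\gamma$ is small, the coefficient of $\log D$ is close to $1/\log(1/q)$, which is twice the optimum. Part (b) shows that this factor is real for large $\kappa$. In that model, equal blocks need more than $R$ steps, whereas by (3.1) tapered blocks need at most $(1/2+\gamma/4)R+O(\sqrt\kappa\log\kappa)$.

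## 4. Least Favorable Designs

Both examples start from jointly Gaussian variables $Z_j$ with mean zero and variance one. We set $X_j=\Phi(Z_j)$, where $\Phi$ is the standard normal distribution function. The regression function is linear in the $Z_j$, and $\varepsilon\sim N(0,1)$ is independent of them. Independent uniform predictors are added to bring the total to $p$.

To obtain unit variances, we *split* a centered Gaussian variable $v$ into $\nu\ge2$ copies

$$Z_a=\nu^{-1/2}v+c_v(\zeta_a-\bar\zeta),\quad a=1,\dots,\nu,\qquad c_v^2=1+\frac{1-\mathrm{var}(v)}{\nu-1}.\tag{4.1}$$

Here the $\zeta_a$ are new independent standard normal variables with average $\bar\zeta$. Each copy has variance one, and $v=\nu^{-1/2}\sum_aZ_a$.

**Example 1.** For $0<\lambda<\Lambda$, put $A=(\sqrt\Lambda+\sqrt\lambda)^2/4$. The map $x(\vartheta)=A|1-qe^{\mathrm i\vartheta}|^2$ takes $[0,\pi]$ onto $[\lambda,\Lambda]$, and is affine in $\cos\vartheta$. Define a polynomial $\psi$ of degree $k$ by

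$$\psi\{x(\vartheta)\}=\frac{2q^k}{1-q^2}\,\mathrm{Re}\{e^{\mathrm ik\vartheta}(1-qe^{-\mathrm i\vartheta})\}.\tag{4.2}$$

Lemma 2 below provides a probability measure $\mu$ on $k+1$ points, under which $\psi$ is orthogonal to all polynomials of lower degree. Let $h_0=1,h_1,\dots,h_k$ be the orthonormal polynomials of $\mu$.

Now take $\lambda=\kappa^{-1/2}$ and $\Lambda=\kappa^{1/2}$. Let $v_0,\dots,v_k$ be centered Gaussian variables, and set

$$\mathrm{cov}(v_l,v_{l'})=\int xh_lh_{l'}\,d\mu,\qquad f=\sum_{l=0}^k\beta_lv_l,\qquad\beta_l=\int\frac{h_l\psi}x\,d\mu .$$

The predictor $j^*$ corresponds to $v_0$. Each of $v_1,\dots,v_k$ is split into $\lceil\sqrt\kappa\rceil+1$ copies.

**Example 2.** Fix a small $\eta\in(0,1/4]$, depending on $\gamma$. Put $\rho=1-\eta^2$, $C_\eta=(1+2\eta)^2/(1-\eta/2)$ and $\alpha=1-C_\eta/\sqrt\kappa$. Let $\kappa$ be so large that $1-\alpha\le\eta^5/10$. Define

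$$\omega(z)=\frac\eta{1-\rho z},\qquad\varphi(z)=\frac{\alpha-z}{1-\alpha z},$$

$$\Psi(z)=\sum_{i\ge0}\Psi_iz^i=\begin{pmatrix}1-\alpha z&(1-\eta)(1-\alpha z)\omega(z)\\ \eta^2\varphi(z)&\eta^2\omega(z)\end{pmatrix}.$$

With independent standard normal variables $\xi_i,\xi_i'$, set

$$(v_l,v_l')=\sum_{i=1}^l(\xi_i,\xi_i')\Psi_{l-i},\qquad f=\sum_{l\ge1}\alpha^lv_l=\sum_{l=1}^R\alpha^lv_l+\beta_*v_* .$$

The last equation defines $v_*$, with $\beta_*=(\sum_{l>R}\alpha^{2l})^{1/2}$. Let $\Lambda_0=(2+4\eta)^2$, $\lambda_0=\Lambda_0/\kappa$ and $d_0=(\lambda_0+\Lambda_0)/2$.

After division by $\sqrt{d_0}$, each of $v_1,\dots,v_R,v_*$ is split into two copies, and each of $v_1',\dots,v_R'$ into $b-2$ copies. The copies of the $v_l'$ are irrelevant predictors. They are arranged so that FAR selects them and is slowed down by fitting them.

## 5. Conclusion

Under a sparse Riesz condition with condition number $\kappa$, FAR with tapered blocks attains the exact $k$-step boundary $\tau_k$. For a fixed model, it is screening consistent after $K^*$ steps, which is optimal among iterative screening procedures up to an additive constant depending on $\kappa$. Equal blocks can be almost twice as slow when $\kappa$ is large.

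Two limitations remain. The largest tapered block grows exponentially with the cycle length, and we do not know whether much smaller models can attain the same boundary. Also, the least favorable components are multiples of $\Phi^{-1}$. They satisfy our assumptions but are unbounded, so we do not claim the lower bounds within a Hölder ball.

## Supplementary Material

### S1. Preliminary Lemmas

Let $f_{nj}$ be a mean-zero spline attaining the minimum in the definition of $\delta_n$, and let $f_n=\sum_{j\in\mathcal T}f_{nj}$. By (A2), $\|f-f_n\|\le\sqrt\Lambda\,\delta_n$. Let $\mathbf f_j\in V_j$ be the centered data vector of $f_{nj}$, and let $\mathbf f=\sum_{j\in\mathcal T}\mathbf f_j$.

**Lemma 1.** *Assume (A1)–(A4), and fix $t\in(0,1/2)$. With probability tending to one, every additive spline in at most $N$ predictors has sample variance between $1-t$ and $1+t$ times its variance. Moreover,*

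$$\Delta:=\max_{\mathcal U\supset\mathcal T,\ |\mathcal U|\le N}\|P_{\mathcal U}\mathbf Y-\mathbf f\|_n=O_p(\delta_n).$$

*Proof.* A polynomial $g$ of fixed degree satisfies $\sup_Ig^2\le C|I|^{-1}\int_Ig^2$ on any interval $I$. By (A1), every spline therefore satisfies $\sup g^2\le CmE\{g(X_j)^2\}$. By the Cauchy–Schwarz inequality and (A2), every additive spline $g$ in at most $N$ predictors, with an intercept, satisfies

$$\sup g^2\le L\,E\{g(\mathbf x)^2\},\qquad L=C'Nm.\tag{S.1}$$

Fix a set of $\min(N,p)$ predictors and an $L^2$-orthonormal basis of this function space. By (S.1), the vector of basis functions has squared length at most $L$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For $n$ independent positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $L$, their average has an eigenvalue outside $[1-t,1+t]$ with probability at most $2r\exp\{-t^2n/(3L)\}$. Here $r\le1+Nm$, and there are at most $p^N$ sets. By (A4), sample and population second moments thus agree within the factors $1\pm t$, with probability tending to one. Minimizing over the intercept proves the first claim.

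Next, $P_{\mathcal U}\mathbf Y-\mathbf f$ is the projection of the data vector of $f-f_n+\varepsilon$. The contribution of $f-f_n$ is $O_p(\delta_n)$, uniformly in $\mathcal U$, by Markov's inequality.

For the errors, condition on a design for which the second moment bounds hold. By (S.1), a Euclidean unit vector $v\in V_{\mathcal U}$ has $\max_iv_i^2\le2L/n$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) and (A3) give

$$P\{|v^{\mathrm T}\boldsymbol\varepsilon|>C(\sqrt x+x\max_i|v_i|)\}\le2e^{-x}.$$

Take $x=aN(m+\log p)$ with a constant $a>2$. Then $x\max_i|v_i|=o(\sqrt x)$ by (A4). The unit sphere of $V_{\mathcal U}$ has a $1/2$-net with at most $5^{Nm}$ points. A union bound over nets and sets gives $\max_{\mathcal U}\|P_{\mathcal U}\boldsymbol\varepsilon\|_n^2\le C''x/n$, except with probability at most $2e^{2-a}$. As $a$ is arbitrary, the second claim follows. ∎

In Sections S2 and S4, we work on the event of Lemma 1, with $t$ small and fixed. On this event, the spaces $V_j$ satisfy (A2) in the norm $\|\cdot\|_n$, with constants

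$$\hat\lambda=\lambda\frac{1-t}{1+t},\qquad\hat\Lambda=\Lambda\frac{1+t}{1-t}.$$

Also, for all $\mathcal M\subset\mathcal T$,

$$\|\mathbf f\|_n\le\sqrt{1+t}\,(\|f\|+\sqrt\Lambda\delta_n),\qquad\Big(\sum_{j\in\mathcal M}\|f_j\|^2\Big)^{1/2}\le\Big(\sum_{j\in\mathcal M}\frac{\|\mathbf f_j\|_n^2}{1-t}\Big)^{1/2}+\delta_n.\tag{S.2}$$

Let $|\mathcal S|<N$, $j\notin\mathcal S$ and $r=\mathbf Y-P_{\mathcal S}\mathbf Y$. Then $u_j(\mathcal S)=\sup_{0\ne v\in V_j}\langle r,v\rangle_n^2/\|v-P_{\mathcal S}v\|_n^2$. The denominator lies between $\hat\lambda\|v\|_n^2$ and $\|v\|_n^2$. Hence

$$\|P_jr\|_n^2\le u_j(\mathcal S)\le\|P_jr\|_n^2/\hat\lambda.\tag{S.3}$$

**Lemma 2.** *Let $0<\lambda<\Lambda$ and $k\ge1$.*

*(i) The polynomial (4.2) satisfies $\psi(0)=1$ and $\psi(x)^2/x\le\tau_k/\lambda$ on $[\lambda,\Lambda]$. There is also a polynomial of degree $k$ that equals one at zero and has modulus at most $2q^k$ on $[\lambda,\Lambda]$.*

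*(ii) There is a probability measure $\mu$ with exactly $k+1$ atoms in $[\lambda,\Lambda]$, at each of which $\psi(x)^2/x=\tau_k/\lambda$. It satisfies $\int g\psi\,d\mu=0$ for all polynomials $g$ of degree less than $k$, and $\int x\,d\mu=\sqrt{\lambda\Lambda}$.*

*Proof.* (i) As a polynomial in $x$, $\cos l\vartheta$ takes the value $(q^l+q^{-l})/2$ at $x=0$. Thus $\cos k\vartheta-q\cos(k-1)\vartheta$ takes the value $q^{-k}(1-q^2)/2$ there, and $\psi(0)=1$. Since $\lambda=A(1-q)^2$,

$$\frac{\psi(x)^2}x\le\frac{4q^{2k}}{A(1-q^2)^2}=\frac{4q^{2k}}{\lambda(1+q)^2}=\frac{\tau_k}\lambda .$$

The second polynomial is $2\cos(k\vartheta)/(q^k+q^{-k})$.

(ii) The argument of $e^{\mathrm ik\vartheta}(1-qe^{-\mathrm i\vartheta})$ moves continuously from $0$ to $k\pi$ on $[0,\pi]$. Let $\vartheta_a$ be the first point at which it equals $a\pi$, and let $x_a=x(\vartheta_a)$, for $a=0,\dots,k$. At $x_0<\dots<x_k$, equality holds in (i) and the signs of $\psi$ alternate.

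Let $\chi(x)=\prod_a(x-x_a)$, and give $x_a$ a mass proportional to $1/|\psi(x_a)\chi'(x_a)|$. The signs of $\chi'(x_a)$ also alternate, so $\int g\psi\,d\mu$ is a multiple of $\sum_ag(x_a)/\chi'(x_a)$. This is a divided difference of order $k$, and it vanishes when $\deg g<k$.

For the mean, define $\tilde\psi$ as in (4.2), with the same prefactor but with $e^{\mathrm i(k-1)\vartheta}$ in place of $e^{\mathrm ik\vartheta}$. It has degree at most $k$, and it satisfies $\tilde\psi(0)=q$ and $\tilde\psi(x_a)=\psi(x_a)\cos\vartheta_a$. Taking $g=(\tilde\psi-q\psi)/x$ gives

$$\int(\cos\vartheta-q)\,\frac{\psi^2}x\,d\mu=0 .$$

As $\psi^2/x$ is constant on the atoms, $\int\cos\vartheta\,d\mu=q$. Therefore $\int x\,d\mu=A(1-q^2)=\sqrt{\lambda\Lambda}$. ∎

### S2. Proofs of Theorems 1 and 2

The next lemma is the main step. Tapering makes the successive vectors of marginal fits nearly orthogonal. A cycle can then be represented exactly by a Krylov iteration with a slightly larger condition number.

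**Lemma 3.** *Let $\mathcal S_0\subset\dots\subset\mathcal S_k$ be the models in one cycle, and let $\mathcal U=\mathcal T\cup\mathcal S_k$. Write $P_{\mathcal U}\mathbf Y=\sum_{j\in\mathcal U}\hat{\mathbf f}_j$ with $\hat{\mathbf f}_j\in V_j$, and put $r_l=P_{\mathcal U}\mathbf Y-P_{\mathcal S_l}\mathbf Y$. Suppose that*

$$\theta:=\frac{2(2/\hat\lambda)^{1/2}}{\sqrt M-1}<1 .$$

*Set $\lambda'=\hat\lambda/(1+\theta)$ and $\Lambda'=\hat\Lambda/(1-\theta)$, and compute $q'$ and $\tau_k'$ from $\kappa'=\Lambda'/\lambda'$. Then, on the event of Lemma 1,*

$$\lambda'\sum_{j\in\mathcal U\setminus\mathcal S_k}\|\hat{\mathbf f}_j\|_n^2\le\tau_k'\|r_0\|_n^2,\qquad\|r_k\|_n\le2(q')^k\|r_0\|_n .$$

*Proof.* Both claims are trivial if $r_k=0$. Assume $r_k\ne0$. Then every $r_l$ is nonzero, and every block has its full size.

Let $\mathcal H=\bigoplus_{j\in\mathcal U}V_j$, with norm $|e|^2=\sum_j\|e_j\|_n^2$. Define the self-adjoint operator $G$ on $\mathcal H$ by $\langle e,Ge\rangle=\|\sum_je_j\|_n^2$. Its spectrum lies in $[\hat\lambda,\hat\Lambda]$. Let $e^{(l)}\in\mathcal H$ be the list of components of $r_l$, and put

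$$z_l=Ge^{(l)}=(P_jr_l)_{j\in\mathcal U}.$$

Then $z_l$ vanishes on $\mathcal S_l$, and $e^{(l)}-e^{(0)}$ is supported on $\mathcal S_l$. Also, $P_jr_l=P_j(\mathbf Y-P_{\mathcal S_l}\mathbf Y)$ for $j\in\mathcal U$.

*Near orthogonality.* Let $l<i\le k$. A predictor $j\in\mathcal U\setminus\mathcal S_i$ was passed over when $sM^{k-l}$ predictors were added to $\mathcal S_l$. Its utility was at most their average utility, so (S.3) gives

$$\|P_jr_l\|_n^2\le\frac{|z_l|^2}{\hat\lambda sM^{k-l}} .$$

There are at most $s(1+M+\dots+M^{k-i})\le2sM^{k-i}$ such predictors. The part of $z_l$ outside $\mathcal S_i$ therefore has norm at most $(2/\hat\lambda)^{1/2}M^{-(i-l)/2}|z_l|$.

Put $w_l=z_l/|z_l|$ for $l<k$, and let $w_k$ be any unit vector that vanishes on $\mathcal S_k$. Since $w_i$ vanishes on $\mathcal S_i$,

$$|\langle w_l,w_i\rangle|\le(2/\hat\lambda)^{1/2}M^{-(i-l)/2},\qquad l<i\le k .$$

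Summing along rows shows that the Gram matrix of $w_0,\dots,w_k$ has spectrum in $[1-\theta,1+\theta]$. Define

$$\Gamma=(\langle w_l,G^{-1}w_i\rangle)_{l,i=0}^k,\qquad J=\Gamma^{-1}.$$

Then $J$ is symmetric, with spectrum in $[\lambda',\Lambda']$.

*Krylov structure.* Let $\iota_0,\dots,\iota_k$ be the standard basis of $\mathbb R^{k+1}$, and let $\mathcal E_l=\mathrm{span}(\iota_0,\dots,\iota_{l-1})$. For $l<k$, put

$$a_l=(\langle w_i,e^{(l)}\rangle)_{i=0}^k=|z_l|\,\Gamma\iota_l .$$

Then $Ja_l=|z_l|\iota_l$ and $a_0^{\mathrm T}Ja_0=\langle z_0,e^{(0)}\rangle=\|r_0\|_n^2$.

For $i\ge l$, the vectors $w_i$ and $e^{(l)}-e^{(0)}$ have disjoint supports. Hence $a_l-a_0\in\mathcal E_l$. The vectors $a_1-a_0,\dots,a_l-a_0$ have linearly independent images under $J$, so they form a basis of $\mathcal E_l$. Those images lie in $\mathcal E_{l+1}$. Thus $J\mathcal E_l\subset\mathcal E_{l+1}$ for $1\le l<k$.

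Since $Ja_0\in\mathcal E_1$, all of $Ja_0,\dots,J^ka_0$ lie in $\mathcal E_k$ and have last coordinate zero. For every polynomial $g$ of degree at most $k$ with $g(0)=1$, it follows that

$$\langle w_k,e^{(0)}\rangle=\iota_k^{\mathrm T}a_0=\{J^{-1/2}g(J)\iota_k\}^{\mathrm T}J^{1/2}a_0.\tag{S.4}$$

*The two bounds.* The part of $e^{(0)}$ outside $\mathcal S_k$ is $(\hat{\mathbf f}_j)_{j\in\mathcal U\setminus\mathcal S_k}$, which is nonzero because $r_k\ne0$. Take $w_k$ to be this part, normalized. The left side of (S.4) is then its norm. The right side is at most $\|r_0\|_n\max_{[\lambda',\Lambda']}|g(x)|/\sqrt x$. The first polynomial in Lemma 2(i), for the interval $[\lambda',\Lambda']$, gives the first claim.

Now take $w_k=z_k/|z_k|$. The left side of (S.4) is $\|r_k\|_n^2/|z_k|$, and $|J^{-1/2}\iota_k|^2=\Gamma_{kk}=\|r_k\|_n^2/|z_k|^2$. Hence $\|r_k\|_n\le\|r_0\|_n\max_{[\lambda',\Lambda']}|g|$. The second polynomial in Lemma 2(i) gives the second claim. ∎

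**Proof of Theorem 1.** Apply Lemma 3 with $\mathcal S_0=\emptyset$, and set $\mathbf f_j=0$ for $j\notin\mathcal T$. We have $\|r_0\|_n\le\|\mathbf f\|_n+\Delta$ and $\hat\lambda\sum_{j\in\mathcal U}\|\hat{\mathbf f}_j-\mathbf f_j\|_n^2\le\Delta^2$. Together with (S.2) and Lemma 1, these give

$$\Big(\sum_{j\notin\mathcal S^{(k)}}\|f_j\|^2\Big)^{1/2}\le\Big(\frac{1+t}{1-t}\cdot\frac{\tau_k'}{\lambda'}\Big)^{1/2}\|f\|+O_p(\delta_n).$$

As $t\to0$ and $M\to\infty$, we have $\lambda'/\lambda\to1$ and $\tau_k'\to\tau_k$. Because $\lambda\ge1/\kappa$, the required choices of $t$ and $M$ depend only on $\kappa$, $k$ and $\gamma$. The first conclusion now follows from $\delta_n=o(\|f\|)$.

If $(1+\gamma)\tau_kD<1$, the missed components have total variance below $c_f^2$, so there are none. ∎

**Proof of Theorem 2.** Choose $k$ such that $2q^k<\min\{1/2,q^{k/(1+\gamma)}\}$. Then choose $M$ large and $t\le1/10$ small, so that $a=2(q')^k$ satisfies the same bound.

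Let $d_i=\|\mathbf f-P_{\mathcal S^{(ik)}}\mathbf f\|_n$. Lemma 3 gives $d_i\le a(d_{i-1}+\Delta)+\Delta$. By induction, $d_i\le a^i\|\mathbf f\|_n+3\Delta$. Take

$$i=1+\Big\lceil\frac{(1+\gamma)\log D}{2k\log(1/q)}\Big\rceil .$$

Then $ik\le K$ and $a^i\le D^{-1/2}/2$. By (S.2) and $\delta_n=o(c_f)$,

$$d_i\le\{\sqrt{1+t}/2+o_p(1)\}\sqrt\lambda\,c_f .$$

If some $j\in\mathcal T$ were outside $\mathcal S^{(ik)}$, we would have

$$d_i\ge\hat\lambda^{1/2}\|\mathbf f_j\|_n\ge\{(1-t)/\sqrt{1+t}-o(1)\}\sqrt\lambda\,c_f .$$

These bounds are incompatible with probability tending to one. Finally, $|\mathcal S^{(K)}|\le KsM^k$. ∎

### S3. Proof of Theorem 3

**Lemma 4.** *Let a centered Gaussian vector have covariance spectrum in $[\lambda,\Lambda]$, where $\lambda<1<\Lambda$.*

*(i) Splitting a coordinate as in (4.1) preserves this property if*
$$\nu-1\ge\max\Big\{\frac{\Lambda-1}{1-\lambda},\frac{1-\lambda}{\Lambda-1}\Big\}.$$

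*(ii) If all coordinates $Z_j$ have variance one, then the $X_j=\Phi(Z_j)$ satisfy (A1), and satisfy (A2) for every $N$.*

*Proof.* (i) An orthogonal transformation turns the copies into $v$ and $\nu-1$ variables of variance $c_v^2$ that are independent of each other and of everything else. Since $\mathrm{var}(v)\in[\lambda,\Lambda]$, the condition on $\nu$ gives $c_v^2\in[\lambda,\Lambda]$.

(ii) The marginals are uniform. The Riesz bound is known (Guo and Zhang, 2022), and we recall the argument. Let $\Sigma$ be the correlation matrix. Expanding each $g_j$ in normalized Hermite polynomials gives

$$\Big\|\sum_jg_j\Big\|^2=\sum_{r\ge1}c_r^{\mathrm T}\Sigma^{\circ r}c_r,\qquad\sum_j\|g_j\|^2=\sum_{r\ge1}c_r^{\mathrm T}c_r,$$

where $\circ$ denotes the entrywise product. By the Schur product theorem, $\Sigma^{\circ r}-\lambda I=(\Sigma-\lambda I)\circ\Sigma^{\circ(r-1)}$ is positive semidefinite. So is $\Lambda I-\Sigma^{\circ r}$, for the same reason. ∎

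**Proof of Theorem 3.** *The design.* The covariance matrix of $v_0,\dots,v_k$ represents multiplication by $x$ on $L^2(\mu)$. It is tridiagonal, and its eigenvalues are the atoms of $\mu$. By Lemma 2(ii), $\mathrm{var}(v_0)=\sqrt{\lambda\Lambda}=1$. Lemma 4 applies, because $(\Lambda-1)/(1-\lambda)=\sqrt\kappa$. Thus (A1)–(A3) hold.

*The coefficients.* We have $\sum_l\beta_lh_l=\psi/x$ in $L^2(\mu)$. Hence $\mathrm{cov}(f,v_l)=\int\psi h_l\,d\mu=0$ for $l<k$.

If $\deg g\le k$, then $\{g-g(0)\}/x$ is orthogonal to $\psi$, so $\int g\psi/x\,d\mu=g(0)\beta_0$. Taking $g=\psi$ gives

$$\|f\|^2=\int\frac{\psi^2}x\,d\mu=\beta_0=\frac{\tau_k}\lambda .$$

Therefore $\lambda\|f_{j^*}\|^2=\lambda\beta_0^2=\tau_k\|f\|^2$. Taking $g=h_l$ gives $\beta_l=h_l(0)\beta_0$.

Similarly, the orthogonality of $h_l$ to polynomials of lower degree gives $\int h_l^2/x\,d\mu=h_l(0)\int h_l/x\,d\mu$. By the Cauchy–Schwarz inequality,

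$$h_l(0)^2\ge\frac{\int h_l^2/x\,d\mu}{\int1/x\,d\mu}\ge\frac1\kappa .$$

The number of copies is at most $3\sqrt\kappa$. Hence all $p_0$ coefficients are nonzero, $c_f^2\ge\beta_0^2/(3\kappa^{3/2})$, and $D\le3\kappa^{3/2}/\tau_k$.

*The selection probability.* Let $\mathcal L_i$ be the set of copies of $v_{k+1-i}$, for $i=1,\dots,k$, and let $\mathcal L_{k+1}=\{j^*\}$. Let $\mathcal N$ be the set of the $p-p_0$ added predictors. For $i\ge2$, a variable in $\mathcal L_i$ is uncorrelated with $Y$ and with the variables in $\mathcal L_1,\dots,\mathcal L_{i-2}$. By joint normality, it is independent of them.

Call the selection of $j\in\mathcal L_i$ at step $\ell$ *premature* if $\ell<i$. The event $j^*\in\mathcal S^{(k)}$ requires a premature selection. Fix $j\in\mathcal L_i$ and $\ell<i$. Let $B_{j\ell}$ be the event that $j$ is selected at step $\ell$ and that no premature selection occurred at an earlier step.

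Realize the tie-breaking by independent continuous marks attached to the predictors. Consider an auxiliary run with the same data, marks and randomization. In its first $\ell-1$ steps, only the members of $\mathcal N\cup\{j\}\cup\mathcal L_1\cup\dots\cup\mathcal L_{\ell-1}$ compete. At step $\ell$, only the unselected members of $\mathcal N\cup\{j\}$ compete.

On $B_{j\ell}$, the two runs agree for $\ell-1$ steps, because none of the removed competitors was selected in those steps. The auxiliary run then also selects $j$ at step $\ell$, because the utilities are the same and there are fewer competitors.

The columns indexed by $\mathcal N\cup\{j\}$ are independent and identically distributed. They are independent of $\mathbf Y$ and of the columns in $\mathcal L_1,\dots,\mathcal L_{\ell-1}$, since $\ell-1\le i-2$. The auxiliary run treats them symmetrically, and selects at most $b_\ell$ of them at step $\ell$. Hence

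$$P(B_{j\ell})\le\frac{b_\ell}{p-p_0+1}.$$

Summing over $j$ and $\ell$ completes the proof. ∎

### S4. Proof of Theorem 4

**Proof of (a).** Let $c=\min_{j\in\mathcal T}\|\mathbf f_j\|_n$. With probability tending to one, the event of Lemma 1 holds and $\Delta\le t\hat\lambda^{1/2}c$. Suppose that this is so, and that $\mathcal T\not\subset\mathcal S^{(K)}$. We derive a contradiction. Let $\hat\kappa$ and $\hat W$ be the values of $\kappa$ and $W$ computed from $\hat\lambda$ and $\hat\Lambda$.

Put $\mathcal U=\mathcal T\cup\mathcal S^{(K)}$. For $0\le l\le K$, define

$$r_l=P_{\mathcal U}\mathbf Y-P_{\mathcal S^{(l)}}\mathbf Y,\qquad E_l=\|r_l\|_n^2,\qquad F_l=\sum_{j\in\mathcal T\setminus\mathcal S^{(l)}}\|\mathbf f_j\|_n^2\ge c^2 .$$

Set $r_{K+1}=0$ and $E_{K+1}=0$. Since $\sqrt{E_l}\ge(\hat\lambda F_l)^{1/2}-\Delta$,

$$E_l\ge(1-t)^2\hat\lambda F_l,\qquad\langle r_l,\mathbf f\rangle_n\ge E_l-\Delta\sqrt{E_l}\ge\frac{1-2t}{1-t}E_l.\tag{S.5}$$

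Let $l<K$, and let $\mathcal B$ be the block added to $\mathcal S^{(l)}$. Each of its members has utility at most $E_l-E_{l+1}$. Also,

$$\sum_{i\in\mathcal B}\|P_ir_l\|_n^2=\sum_{i\in\mathcal B}\|P_i(r_l-r_{l+1})\|_n^2\le\hat\Lambda(E_l-E_{l+1}).$$

By (S.3) and the selection rule, it follows that

$$\|P_jr_l\|_n^2\le\min(1,\hat\kappa/b)(E_l-E_{l+1}),\qquad j\in\mathcal T\setminus\mathcal S^{(l+1)}.\tag{S.6}$$

For $j\in\mathcal T$, let $l(j)$ be the largest $l\le K$ with $j\notin\mathcal S^{(l)}$. Define

$$g_l=\sum_{j\in\mathcal T\setminus\mathcal S^{(l)}}(-1)^{l(j)-l}\mathbf f_j .$$

A negative sign occurs only when $l<K$ and $j\notin\mathcal S^{(l+1)}$. Hence (S.5), (S.6) and the Cauchy–Schwarz inequality give

$$(1-t)\langle r_l,g_l\rangle_n\ge(1-2t)E_l-2\{\hat W(E_l-E_{l+1})E_l\}^{1/2}.\tag{S.7}$$

Now set

$$y_i=\sum_{l=i}^K(-1)^{l-i}(r_l-r_{l+1})=r_i+2\sum_{l=i+1}^K(-1)^{l-i}r_l .$$

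The increments $r_l-r_{l+1}$ are orthogonal, so $\|y_i\|_n^2=E_i$. For $l\ge i$, the vector $g_i-(-1)^{l-i}g_l$ lies in $V_{\mathcal S^{(l)}}$, and is therefore orthogonal to $r_l$. Thus

$$\langle r_i,g_i\rangle_n+2\sum_{l=i+1}^K\langle r_l,g_l\rangle_n=\langle y_i,g_i\rangle_n\le(E_i\hat\Lambda F_i)^{1/2}\le\frac{\sqrt{\hat\kappa}\,E_i}{1-t}.$$

Write $Q_i=E_i+2\sum_{l>i}E_l$. Substituting (S.7) and applying the Cauchy–Schwarz inequality again yields

$$(1-2t)Q_i\le(8\hat WE_iQ_i)^{1/2}+\sqrt{\hat\kappa}\,E_i .$$

Hence $Q_i\le(1-2t)^{-2}\{\hat\kappa^{1/4}+(8\hat W)^{1/2}\}^2E_i\le\sigma E_i$, when $t$ is small in terms of $\gamma$.

With $H_i=\sum_{l\ge i}E_l$, this reads $H_i+H_{i+1}\le\sigma(H_i-H_{i+1})$. So $H_{i+1}\le H_i(\sigma-1)/(\sigma+1)$. Moreover, $H_0=(Q_0+E_0)/2\le(\sigma+1)E_0/2$. By the choice of $K$,

$$E_K\le\frac{\sigma+1}{2\sigma}\cdot\frac{E_0}D\le\frac{2+\gamma}{2+2\gamma}\cdot\frac{E_0}D .$$

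On the other hand, (S.2) and (S.5) give $E_0/E_K\le\{1+O(t)+o(1)\}D$. This is a contradiction for small $t$ and large $n$. ∎

**Proof of (b).** *The spectrum.* On $|z|\le1$, we have $|\varphi|\le1$, $\eta/2\le|\omega|\le1/\eta$ and $|(1-\alpha z)\omega|\le2\eta$. The last bound uses $\rho<\alpha<1$. Summing the moduli of the entries shows that the operator norm of $\Psi(z)$ is at most $2+4\eta=\sqrt{\Lambda_0}$.

Next, $\det\Psi=\eta^2\omega Q$, where

$$Q(z)=(1-\alpha z)\{1-(1-\eta)\varphi(z)\}=(1-\alpha)(2-\eta)+(\alpha-1+\eta)(1-z).$$

The first expression gives $|1-\alpha z|\le|Q|/\eta$. Since $\mathrm{Re}(1-z)\ge0$, the second gives $|Q|\ge\max\{Q(1),\eta|1-z|/2\}$. Also, $|1-\rho z|\le\eta^2+|1-z|$. The entries of

$$\Psi^{-1}=\frac1Q\begin{pmatrix}1&-(1-\eta)(1-\alpha z)/\eta^2\\-\varphi/\omega&(1-\alpha z)/(\eta^2\omega)\end{pmatrix},$$

read by rows, therefore have moduli at most

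$$\frac1{Q(1)},\qquad\eta^{-3},\qquad\frac\eta{Q(1)}+2\eta^{-2},\qquad2\eta^{-4}.$$

As $Q(1)\le\eta^5/5$, their sum is at most $(1+2\eta)/Q(1)=\lambda_0^{-1/2}$.

For a square-summable sequence $c_l\in\mathbb R^2$,

$$\sum_l(v_l,v_l')c_l=\sum_l(\xi_l,\xi_l')\sum_{i\ge0}\Psi_ic_{l+i}.\tag{S.8}$$

By Parseval's identity, the map $(c_l)\mapsto(\sum_i\Psi_ic_{l+i})$ has norm at most $\sqrt{\Lambda_0}$. The matrix $\Psi^{-1}$ is analytic near the closed disc, so its coefficients give the inverse map, which has norm at most $\lambda_0^{-1/2}$.

The variables $v_1,v_1',\dots,v_R,v_R',v_*$ correspond to orthonormal sequences $(c_l)$. Their covariance spectrum thus lies in $[\lambda_0,\Lambda_0]$. Put $\lambda=\lambda_0/d_0$ and $\Lambda=\Lambda_0/d_0$. Then $\lambda+\Lambda=2$, so Lemma 4 applies with any number of copies $\nu\ge2$. Thus (A1)–(A3) hold.

*The signal.* Since $\varphi(\alpha)=0$, (S.8) gives $f=(1-\alpha^2)\sum_{l\ge1}\alpha^l\xi_l$. So $\|f\|^2=\alpha^2(1-\alpha^2)\le2(1-\alpha)$. As $\beta_*\ge\alpha^R$, we have $\lambda c_f^2=\lambda_0\alpha^{2R}/2$. Using $\lambda_0\ge(1-\alpha)^2$,

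$$D\le\frac{4\alpha^{-2R}}{1-\alpha}\le4\sqrt\kappa\exp\Big(\frac{2C_\eta R}{\alpha\sqrt\kappa}\Big).$$

For small $\eta$, $2C_\eta/\alpha\le2+\gamma$, as required.

*The population path.* Consider population linear regression on the $Z_j$. Suppose that exactly the copies of $v_1,v_1',\dots,v_l,v_l'$ have been selected, where $0\le l<R$. Since $\Psi_0$ is invertible, these span the variables $\xi_i,\xi_i'$ with $i\le l$, together with contrasts that are independent of $f$ and of the unselected predictors. The residual of $f$ is

$$f^{(l)}=(1-\alpha^2)\sum_{i>l}\alpha^i\xi_i .$$

Put $a=(1-\alpha^2)\alpha^{l+1}$. The covariances of $f^{(l)}$ with $(v_{l+1+i},v_{l+1+i}')$ equal $a$ times the coefficient of $z^i$ in the first row of $\Psi(z)/(1-\alpha z)$. They are

$$a\,\big(\mathbf 1\{i=0\},\ (1-\eta)\eta\rho^i\big),\qquad i\ge0 .$$

The population utility of a predictor is its squared covariance with $f^{(l)}$, divided by its conditional variance given the selected predictors. Each conditional variance is at most one. For an unselected copy of $v_i'$, it is at least $1-5\eta^2/4$, because $\mathrm{var}(v_i')\le5\eta^2$ and $(b-2)d_0\ge4$.

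Let $u=a^2(1-\eta)^2\eta^2/\{(b-2)d_0\}$. The $b$ copies of $v_{l+1}$ and $v_{l+1}'$ have utility at least $u$. The copies of later $v_i'$ have utility at most $\rho^2u/(1-5\eta^2/4)<u$. All other predictors have utility zero. The population algorithm therefore selects the copies of $v_{l+1}$ and $v_{l+1}'$, with a positive margin. By induction, both copies of $v_*$ are still missing after $R$ steps.

*The sample path.* It remains to show that, for each of these $R$ fixed sets $\mathcal S$, the utility $u_j(\mathcal S)$ converges in probability to its population value, uniformly in $j$.

By Lemma 1, replacing $\mathbf Y$ by $\mathbf f$ changes $u_j(\mathcal S)^{1/2}$ by at most $\Delta=o_p(1)$. The utility then becomes the difference between the squared distances from $\mathbf f$ to $V_{\mathcal S}$ and to $V_{\mathcal S\cup\{j\}}$. Lemma 1 holds for every $t$, and $\|f-f_n\|\to0$. Hence these distances differ by $o_p(1)$, uniformly in $j$, from the population distances between $f$ and the corresponding additive spline spaces.

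For an added independent predictor $j$, the two population distances are equal. Only finitely many other $j$ remain. For these, the distances converge to those of linear regression on the Gaussian variables. This is because Gaussian conditional expectations are linear, and splines approximate $\Phi^{-1}$ in $L^2[0,1]$ as $m\to\infty$.

The sample path thus follows the population path for $R$ steps, with probability tending to one. ∎
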